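\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tN}{\tilde{\mathcal{N}}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\date{}

\begin{document}

\begin{flushleft}
{\Large Somatic responses to current and weak electric fields determine almost every tortuous passive dendritic tree, among neurons without hidden modes}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Below threshold, a neuron with passive dendrites can be replaced by a point neuron with an input filter and a current that represents an applied electric field. We ask how much of the cell survives this reduction. We consider finite trees with known, uniform specific capacitance and axial conductivity. Diameter and leak conductance are unknown piecewise smooth functions. The dendrites are tortuous: their direction has a Brownian component, which may be arbitrarily weak. We prove that, for almost all branch lengths and with probability one, the somatic impedance and the somatic responses to uniform fields in three directions determine the branching pattern, the diameters, the leak conductance and the course of every dendrite in space. Uniqueness holds among all neurons, of any topology, that have no voltage mode hidden from the soma. Among all neurons with the same responses, with or without hidden modes, the true one is the unique minimizer of an explicit reduced volume. Within compact model classes, minimizing this quantity gives a reconstruction that converges from finitely many noisy measurements in any frequency band. We obtain no rate of convergence.

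\section*{Author Summary}
Current injected at the cell body says little about the shape of a neuron, because very different dendritic trees can respond to it identically. A weak electric field acts on every piece of dendrite according to its direction. We show that, for a generic passive cell with irregularly winding dendrites, the two kinds of response together single out the cell among all other generic cells. One recording site then suffices in principle to locate every branch and to map the leak conductance along it. The result concerns the information present in the responses, and not the precision needed to extract it.

\section*{Introduction}
The polarization of a neuron by a weak electric field depends on its morphology \cite{Tranchina,Radman,Aspart18}. Aspart, Ladenbauer and Obermayer \cite{Aspart} showed how to carry this dependence into integrate-and-fire models. From a ball-and-stick neuron they derived a somatic input filter and an equivalent field current, and proposed the resulting extended point (eP) model for populations with heterogeneous morphology. A two-compartment reduction followed \cite{Ladenbauer}. These reductions raise a basic question: which neurons have the same point model?

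Without a field, many do. The somatic impedance ignores the direction of the dendrites, and whole families of trees are equivalent to one cylinder \cite{Rall}. Even the parameters of that cylinder are hard to estimate \cite{White}. Svirskis and colleagues \cite{Svirskis} therefore used field-induced transients as an additional probe of electrotonic structure. Mathematical results on trees are of two kinds. Coefficients that vary along the edges can be recovered from measurements at all tips, or all but one \cite{Belishev,Yurko,Kurasov}. This includes the leak conductance of a dendritic tree \cite{Bell} and, recently, nonlinear terms \cite{ALLNO}. Alternatively, if there are no variable coefficients and the edge lengths are rationally independent, the spectrum determines the lengths and the connectivity \cite{Gutkin}. To our knowledge, no earlier result recovers an unknown tree together with functions on its edges from a single site.

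Here we prove such a result. For almost every tortuous passive neuron, the eP model determines the tree, the diameter, the leak conductance and the centre line in three dimensions. The neuron is compared with all neurons that have no hidden mode, and with all neurons of no larger reduced volume. The competitors may have any number of branches, any edge lengths and any rectifiable centre lines. We then show that the reconstruction converges under noise within compact classes, and that the data can be obtained from spike times.

\section*{Results}
We first extend the eP model to general trees, then state the uniqueness theorem and its consequences. All proofs are in Methods.

\subsection*{Models}
A \emph{neuron} $\N$ consists of a soma at the origin, with capacitance $C_s>0$ and conductance $G_s>0$, and a finite tree rooted at the soma. A node may have any number of children, including one. Each edge carries a diameter $D>0$ of class $C^2$, a leak rate $q\ge0$ of class $C^1$ (both up to the endpoints), and a measurable unit tangent $\theta\in\mathbb R^3$. The leak rate is the inverse of the local membrane time constant. The centre line $\gamma$ is the integral of $\theta$ with respect to arc length $s$ from the soma. Two neurons are \emph{identical} if all these data agree after relabelling and inserting nodes with one child.

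The specific capacitance $c$ and the axial conductivity $\varrho_i$ are known constants, the same for all neurons. We choose units with $\pi c=\pi\varrho_i/4=1$ and put
\[
dy=ds/\sqrt D,\qquad w=D^{3/2},\qquad g=\sqrt w\,\gamma'=w^{5/6}\theta .
\]
Primes denote derivatives in the electrotonic coordinate $y$, and $L_j$ is the length of edge $j$ in this coordinate. In a spatially uniform field $E(t)\in\mathbb R^3$ the membrane voltage obeys
\begin{equation}\label{cable}
w(\partial_tV+qV)=\big[w(V'-E\cdot\gamma')\big]'.
\end{equation}
The voltage is continuous. The axial currents $w(V'-E\cdot\gamma')$ balance at each node and vanish at the tips. At the soma,
\[
C_s\partial_tV+G_sV=I_s(t)+\sum_{\rm soma}w(V'-E\cdot\gamma').
\]
For one straight cylinder with constant $q$ this is the subthreshold leaky model of \cite{Aspart} with somatic input.

The somatic response has the form $\hat V=Z(\ii\omega)\hat I_s+A(\ii\omega)\cdot\hat E$, with a scalar impedance $Z$ and a field sensitivity $A\in\mathbb C^3$. As in \cite{Aspart}, it is reproduced exactly by a point neuron with the input filter and field current
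\[
\hat L_s=(C_{eP}\,\ii\omega+G_{eP})\,Z,\qquad \hat I_E=(C_{eP}\,\ii\omega+G_{eP})\,A\cdot\hat E .
\]
We call $(Z,A)$ the \emph{point model} of $\N$. Both functions are meromorphic, so their values on any frequency band determine them.

The \emph{modes} of $\N$ are the eigenfunctions with clamped soma:
\begin{equation}\label{modes}
-(w\phi_n')'+qw\phi_n=k_n^2w\phi_n,\qquad \phi_n=0\text{ at the soma},\qquad \int w\phi_n\phi_m\,dy=\delta_{nm},
\end{equation}
with $k_n>0$, continuity, and balance of $w\phi_n'$ at the other nodes. Let $a_n=k_n^{-1}\sum_{\rm soma}w\phi_n'$. We choose the basis so that $a_n\ge0$ and each eigenspace contains at most one mode with $a_n>0$. A mode with $a_n=0$ sends no current to the soma and is called \emph{hidden}. A neuron is \emph{nondegenerate} if it has no hidden mode and the $L_j$ are linearly independent over $\mathbb Q$. This property does not involve $\theta$.

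\begin{proposition}\label{generic}
Fix the tree and the profiles of $w$ and $q$ on each edge, rescaled to $[0,1]$. Then the neuron is nondegenerate for Lebesgue-almost every vector of lengths $(L_j)$.
\end{proposition}

To describe tortuosity, list the edges with parents before children and join them into one interval, carrying a three-dimensional Brownian motion $B$. The tangents are \emph{tortuous} if on each edge
\begin{equation}\label{sde}
d\theta=b\,dy+\sigma\,\Pi\,dB,\qquad \Pi=\mathrm{Id}-\theta\theta^\top,\qquad|\theta|=1 .
\end{equation}
Here $b$ and $\sigma$ are progressively measurable, and $|b|$, $\sigma>0$ and $1/\sigma$ are bounded by constants. The initial direction of an edge may depend in any way on the edges listed before it. This includes the worm-like chain \cite{Kratky} with any finite persistence length, and any bounded steering of its growth.

Finally, let $\mathrm{Vol}(\N)$ be the volume of the dendrites. The \emph{reduced volume} is
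\begin{equation}\label{redvol}
\V(\N)=\frac4\pi\mathrm{Vol}(\N)-\mathcal D(\N),\qquad
\mathcal D(\N)=\min_\psi\int w\big(|\psi'|^2+q|\psi+\gamma|^2\big)\,dy ,
\end{equation}
where $\psi$ is $\mathbb R^3$-valued, of class $H^1$ on the tree, and zero at the soma. The term $\mathcal D$ is the power dissipated in the clamped cell by a static unit field, summed over the three axes.

\subsection*{The point model determines the neuron}
\begin{theorem}\label{main}
Fix a soma and a nondegenerate tree with its profiles $D$ and $q$, and let the tangents be tortuous. With probability one the resulting neuron $\N$ has the following property. Let $\tN$ be any neuron with the same point model that satisfies at least one of these conditions:
\begin{enumerate}
\item[(a)] $\tN$ has no hidden mode;
\item[(b)] $\V(\tN)\le\V(\N)$;
\item[(c)] both neurons have the same constant leak rate, and $\mathrm{Vol}(\tN)\le\mathrm{Vol}(\N)$.
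\end{enumerate}
Then $\tN$ is identical to $\N$.
\end{theorem}

The exceptional null set does not depend on $\tN$. By (a) and Proposition~\ref{generic}, the reduction to a point neuron is injective on a set of neurons of full measure. By (c), when the membrane is uniform as in \cite{Aspart}, the true neuron is the unique one that produces its responses with the least cytoplasm.

The proof rests on a conflict between cable theory and geometry. Equal point models force $g$ and $\tilde g$ to have the same coefficients in their respective modes. On fine scales, $\tilde g$ then behaves like a superposition of shifted copies of $g$. The direction of $g$ is rough, but the length of $\tilde g$ is smooth, and this leaves room for only one copy: $\tilde g=\kappa g$ locally. Current balance at a node gives $\kappa=(\tilde w/w)^{1/2}$, whereas unit tangents give $|\kappa|=(\tilde w/w)^{5/6}$. Hence $\tilde w=w$, and the two trees can be matched outward from the soma. The leak is recovered from the next order of the high-frequency expansion.

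Two examples show the role of the hypotheses. First, \emph{the field is needed even to find the branching pattern}. Take $q$ constant and write $(w,L)$ for a cylinder. Two cylinders $(1,L)$ and $(1,2L+\ell)$ attached to the soma have the same impedance as a chain $(2,L)$, $(\tfrac23,L)$ that ends in a fork $(\tfrac13,L)$, $(1,\ell)$. This follows by multiplying transfer matrices and is an instance of Kuroda's identities \cite{Pozar}. If $L/\ell$ is irrational, neither tree has a hidden mode.

Second, \emph{hidden modes of $\N$ can destroy uniqueness}. If two terminal sibling edges have the same length and profiles, $A$ depends only on the sum of their tangents (see Eq.~\ref{YJ}). Exchanging the tangents on a subinterval changes the shape, but neither the point model nor the volume.

\subsection*{Reconstruction from finitely many noisy measurements}
A \emph{compact class} $\mathcal K$ is specified by finitely many trees, compact ranges in $(0,\infty)$ for $L_j$, $C_s$ and $G_s$, and compact sets in $C^2[0,1]$ and $C^1[0,1]$ for the rescaled profiles of $\log w$ and $q$. The tangents are unrestricted. Let $\mathrm{dist}$ be the Hausdorff distance between the sets of values $(\gamma,D,q)\in\mathbb R^5$ of two neurons.

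\begin{theorem}\label{stable}
Let $\N$ be a nondegenerate neuron with the property in Theorem~\ref{main}, let $\mathcal K$ be a compact class containing it, and let $\omega_1,\omega_2,\dots$ be distinct frequencies in a bounded band. For every $\varepsilon>0$ there are $n_0$ and $\eta>0$ such that every $\tN\in\mathcal K$ with
\begin{equation}\label{fit}
\max_{n\le n_0}\big(|\tilde Z-Z|+|\tilde A-A|\big)(\ii\omega_n)\le\eta,\qquad \V(\tN)\le\V(\N)+\eta
\end{equation}
satisfies $\mathrm{dist}(\tN,\N)<\varepsilon$.
\end{theorem}

This gives a reconstruction rule. Among the neurons in $\mathcal K$ that fit the measurements within their error, choose one of nearly least reduced volume. The result converges to $\N$ as the error decreases and frequencies are added.

At a fixed accuracy, the true cell need not be exactly Brownian or nondegenerate. If $\N^*\in\mathcal K$ satisfies Eq.~\ref{fit} with $\eta/2$, then any fit to $\N^*$ with tolerance $\eta/2$ lies within $2\varepsilon$ of $\N^*$. This covers all sufficiently close smooth or polygonal approximations of $\N$.

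\subsection*{Reconstruction from spike times}
\begin{corollary}\label{spikes}
Let the soma fire when its voltage reaches a known threshold $V_T>0$. Start from rest and switch on a constant current $I_s$ and a constant field $E$. For any $E_0>0$, the time of the first spike, as a function of $I_s$ and of $E$ with $|E|<E_0$, determines the point model. Theorem~\ref{main} therefore holds with these spike times as data.
\end{corollary}

\section*{Discussion}
For generic tortuous cells, the somatic filter and field current introduced in \cite{Aspart} encode the whole passive neuron. In particular, such a cell has no exact equivalent of smaller reduced volume once fields in all directions are allowed. Simplifications in the manner of Rall's cylinder can only be approximate.

\subsection*{Relation to other inverse problems}
The field acts as a source distributed over the tree. This source is unknown, but its magnitude is tied to the diameter, and that constraint replaces the electrodes at the tips required in \cite{Belishev,Yurko,Kurasov,Bell}. A constraint between source and medium is also used, for a different wave problem, in \cite{Moradifam}.

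Several ingredients have known antecedents. That constant modulus can undo an unknown filter is the principle of blind equalization \cite{Godard}. A single realization of a rough source is used to determine a medium in \cite{Helin}. Lemma~\ref{cov} is a statement of Wiener--Wintner type \cite{WW}, in that one null set serves all almost periodic weights. Rational independence is used as in \cite{Gutkin} to separate the contributions of different edges, and Proposition~\ref{generic} is a variant of known genericity results \cite{Berkolaiko}.

\subsection*{Limitations}
We assumed a passive membrane, known $c$ and $\varrho_i$, and uniform fields. Exact uniqueness is proved for tortuous centre lines; smooth ones are covered only by the approximate statement after Theorem~\ref{stable}. We do not know whether conditions (a)--(c) can be dropped, that is, whether a larger neuron with hidden modes can imitate a generic one. Theorem~\ref{stable} is proved by compactness and gives no rate. As for other inverse diffusion problems, we expect fine distal detail to require very high precision.

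\section*{Methods}
Constants $C$ may depend on the neurons considered. We use Weyl's equidistribution theorem, It\^o's formula and the Burkholder--Davis--Gundy (BDG) inequality in their standard forms \cite{RY}.

\subsection*{The somatic response of a tree}
\paragraph{Calculation of the response}
Let $u(\cdot,z)$ solve $(wu')'=(q+z)wu$, with $u=1$ at the soma and continuity and current balance at the other nodes. Testing Eq.~\ref{cable} against $u$ gives
\begin{equation}\label{YJ}
Z^{-1}=C_sz+G_s+Y,\qquad A=-ZJ,\qquad Y=-\sum_{\rm soma}wu',\qquad J=-\int w\gamma'u'\,dy .
\end{equation}
Define
\[
e_n=\sqrt w\,\phi_n'/k_n,\qquad f_n=\sqrt w\,\phi_n,\qquad g_n=\int g\,e_n\,dy\in\mathbb R^3 .
\]
Green's identity gives $\int w\,u(\cdot,0)\phi_n\,dy=a_n/k_n$. Hence
\begin{gather}
u(\cdot,z)=u(\cdot,0)-z\sum_n\frac{a_n\phi_n}{k_n(z+k_n^2)},\label{uexp}\\
Y(z)=Y(0)+z\sum_n\frac{a_n^2}{z+k_n^2},\qquad J(z)=J(0)+z\sum_n\frac{a_ng_n}{z+k_n^2}.\label{poles}
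\end{gather}
The point model thus determines $k_n$, $a_n$ and $g_n$ for every mode that is not hidden.

\paragraph{Sum rules}
The functions $\phi_n/k_n$ form an orthonormal basis for the form $\int w(\phi'^2+q\phi^2)\,dy$. Put $\Gamma=\psi+\gamma$ in Eq.~\ref{redvol}. The minimizer is $\Gamma=\sum_ng_n\phi_n/k_n$, and
\begin{equation}\label{sum}
\sum_n|g_n|^2=\int|g|^2dy-\mathcal D=\V ,
\end{equation}
since $\int w^{5/3}dy=\int D^2ds=4\,\mathrm{Vol}/\pi$. The Euler equation is $[w(\Gamma'-\gamma')]'=qw\Gamma$, and $\sqrt w\,\Gamma'=\sum_ng_ne_n$ in $L^2$. Therefore
\begin{equation}\label{lip}
g-\sum_ng_ne_n\quad\text{is Lipschitz on each edge.}
\end{equation}
If $q$ is constant, the $\phi_n$ are also the modes for zero leak, with eigenvalues $k_n^2-q>0$. Eq.~\ref{sum} for zero leak then reads
\begin{equation}\label{sum2}
\frac4\pi\mathrm{Vol}=\sum_n\frac{k_n^2|g_n|^2}{k_n^2-q}.
\end{equation}

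Let $\N$ have no hidden mode. Call $\tN$ \emph{admissible} if it has the same point model and $\tilde g_n=0$ for each of its hidden modes. By Eqs.~\ref{sum} and \ref{sum2}, each of the conditions (a)--(c) makes $\tN$ admissible. The neuron $\N$ itself is admissible. For an admissible $\tN$ we index all sequences by the modes of $\tN$, and set $\phi_n=0$ in $\N$ when $n$ is hidden. The numbers $k_n$, $a_n$, $g_n$ are then common to both neurons.

\paragraph{Proof of Proposition~\ref{generic}}
Rational independence holds almost everywhere. Suppose $\phi$ is a hidden mode. Take a node closest to the soma with a child edge on which $\phi\not\equiv0$. At that node $\phi$ and the total current into the children vanish. At least two children therefore carry nonzero current, and their subtrees, clamped at the node, have a common eigenvalue.

Now multiply all lengths in one subtree by $\lambda$. The gradient part of its Rayleigh quotient is multiplied by $\lambda^{-2}$ and the leak part is unchanged. By the min-max principle each eigenvalue is strictly decreasing in $\lambda$, so only countably many $\lambda$ give a coincidence with a sibling. Fubini's theorem completes the proof. \qed

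\subsection*{High modes}
\paragraph{Travelling waves}
A \emph{segment} is a unit-speed parametrization of part of an edge by $[0,\ell]$, in either direction. Derivatives, and hence $g$ and $e_n$, are taken along the segment. For a solution of $(wu')'=(q-k^2)wu$ define $\alpha=\sqrt w(u'/k+\ii u)$ and $\beta=\sqrt w(u'/k-\ii u)$. Reversing the direction turns $(\alpha,\beta)$ into $(-\beta,-\alpha)$. With $p=w'/2w\in C^1$,
\begin{equation}\label{ode}
\alpha'=\ii k\alpha-p\beta+\frac qk\sqrt w\,u,\qquad \beta'=-\ii k\beta-p\alpha+\frac qk\sqrt w\,u .
\end{equation}
For $\re k\ge1$ and bounded $\im k$, Gronwall's inequality and one integration by parts give
\begin{equation}\label{wkb}
\big(\alpha(y),\beta(y)\big)=\big(\ee^{\ii ky}\alpha(0),\ \ee^{-\ii ky}\beta(0)\big)+O\Big(\frac{|\alpha(0)|+|\beta(0)|}{|k|}\Big).
\end{equation}
For a mode, $\alpha_n=e_n+\ii f_n$ and $\int|\alpha_n|^2dy\le2$. Hence $\alpha_n$ and $a_n$ are uniformly bounded.

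Clamping all nodes is a finite-rank change that decouples the edges, so the number of $k_n$ in a unit interval is bounded. This implies Bessel's inequality on every bounded interval:
\begin{equation}\label{bessel}
\Big\|\sum_nx_n\ee^{\ii k_ny}\Big\|_2^2\le C\sum_n|x_n|^2 .
\end{equation}

\paragraph{Rays}
Take $u=u(\cdot,-k^2)$, with $\im k$ in a compact subset of $(0,\infty)$ and $\re k\to\infty$. Orient the edges at a node away from it. The node conditions say that the vector of the $\alpha$'s is the reflection of the vector of the $\beta$'s in the hyperplane orthogonal to $(\sqrt{w_j})_j$. At the soma they say $\alpha=\beta+2\ii\sqrt w$. By Eq.~\ref{wkb}, the vector $\mathbf x$ of initial values of $\alpha$ on all directed edges satisfies
\begin{equation}\label{system}
\mathbf x=U\big(\Omega+O(|k|^{-1})\big)\mathbf x+\mathbf x_0,\qquad \Omega=\mathrm{diag}(\ee^{\ii kL_j}),
\end{equation}
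with a constant orthogonal matrix $U$. Since $\|\Omega\|<1$, the Neumann series converges uniformly, and at any point
\begin{equation}\label{rays}
\alpha=2\ii\sum_\rho c_\rho\,\ee^{\ii k|\rho|}+O(|k|^{-1}).
\end{equation}
The sum runs over \emph{rays}, grouped by the number of edges traversed. A ray is a path from the soma, of length $|\rho|$, that turns only at nodes and reaches the point in the chosen direction. The coefficients $c_\rho$ are real, bounded and independent of $q$. For the direct ray, $c_\rho\ne0$, because the transmission factor from edge $j$ to edge $l$ is $2\sqrt{w_jw_l}/\sum w$.

\paragraph{Averages over modes}
For $0<h<1$ put
\[
M_h[x_n]=\sum_n\frac{\sin^2k_nh}{hk_n^2}\,x_n,\qquad \Delta_hF(y)=F(y+h)-F(y-h).
\]
The weights are at most $h\min(1,(k_nh)^{-2})$. Thus $M_h[1]\le C$, and $M_h[x_n]\to0$ as $h\to0$ if $x_n\to0$. The \emph{upper density} of a set of modes is $\limsup_{K\to\infty} K^{-1}\#\{k_n\le K\}$, counted in the set. The upper limit of $M_h$ of its indicator is at most $C$ times this density.

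For two segments, with amplitudes $\alpha_n$ and $\tilde\alpha_n$, define the \emph{overlap}
\[
\kappa_h=M_h\big[\re\big(\tilde\alpha_n(0)\overline{\alpha_n(0)}\big)\big].
\]
By Eq.~\ref{wkb}, replacing $0$ by a common $y$ changes it by $o(1)$.

\begin{lemma}\label{orth}
For two segments of the same neuron, $\kappa_h\to1$ if they coincide and $\kappa_h\to0$ if their interiors are disjoint.
\end{lemma}
\begin{proof}
By Eq.~\ref{wkb},
\[
\int_{y-h}^{y+h}f_n=\frac{2\sin k_nh}{k_n}\,\im\big(\alpha_n(0)\ee^{\ii k_ny}\big)+O(h/k_n).
\]
Apply Parseval's identity in the basis $(f_n)$ to the indicators of $[y-h,y+h]$ on the two segments. This shows that
\[
2M_h\big[\im(\alpha_n(0)\ee^{\ii k_ny})\,\im(\tilde\alpha_n(0)\ee^{\ii k_ny})\big]
\]
equals $1$ or $0$, respectively, up to $O(\sqrt h)$. Average over $y$ in a fixed interval. The terms containing $\ee^{\pm2\ii k_ny}$ become $O(1/k_n)$, and what remains is $\kappa_h$.
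\end{proof}

\begin{lemma}\label{sep}
Let $\N$ be nondegenerate and $\varepsilon>0$. There is $\delta>0$ such that, outside a set of modes of upper density less than $\varepsilon$, we have $a_n\ge\delta$ and $|k_n-k_m|\ge\delta$ for all $m\ne n$.
\end{lemma}
\begin{proof}
We define functions $P_j(k)$, $F_j(k)$ recursively from the tips. At the distal end of edge $j$, whose children are indexed by $l$ and $m$, prescribe
\begin{equation}\label{rec}
u=\prod_lP_l,\qquad wu'/k=\sum_lF_l\prod_{m\ne l}P_m .
\end{equation}
At a tip this means $(1,0)$. Solve $(wu')'=(q-k^2)wu$ on the edge, and let $(P_j,F_j)$ be the values of $(u,wu'/k)$ at its proximal end. Define $(P,F)$ at the soma by Eq.~\ref{rec}. These functions are holomorphic and bounded for $\re k\ge1$, $|\im k|\le1$, so their derivatives are bounded for real $k\ge2$. Also $F/P=-Y(-k^2)/k$. By Eq.~\ref{poles} this has a simple pole at each $k_n$, with residue $-a_n^2/2$.

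Call a real $k\ge2$ \emph{good} if no two siblings have $|P_l(k)|<\eta$. At a node, let child $1$ have the smallest $|P_l|$. The pair in Eq.~\ref{rec} equals
\[
\Big(\prod_{l\ne1}P_l\Big)\Big(P_1,\ F_1+P_1\sum_{l\ne1}F_l/P_l\Big).
\]
Transport along an edge has a bounded inverse. By induction, $|P|+|F|\ge c_\eta>0$ at every good $k$. If $k_n$ is good, then $P(k_n)=0$, so $|F(k_n)|\ge c_\eta$ and $a_n^2=2|F/\partial_kP|$ at $k_n$. Since $\partial_kP$ and $a_n$ are bounded above, both $a_n$ and $|\partial_kP(k_n)|$ are bounded below. Since $\partial_k^2P$ is bounded, $P$ has no other zero within some distance $\delta(\eta)$.

It remains to count the $k_n$ that are not good. By Eq.~\ref{wkb}, $P_j(k)=P_j^0(kL)+O(1/k)$, where $L=(L_l)$. Here $P_j^0(\xi)$ is linear in $(\cos\xi_l,\sin\xi_l)$ for each edge $l$ in the subtree of $j$, depends on no other angle, and has $P^0_j(0)\neq0$. For real $x\neq0$ and $x'$,
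\[
\int_0^{2\pi}|x\cos\xi+x'\sin\xi|^{-2/3}d\xi\le C|x|^{-2/3}.
\]
Integrating one angle at a time shows that $|P_j^0|^{-2/3}$ is integrable on the torus. Hence $\{|P_j^0|\le C\eta\}$ has measure $O(\eta^{2/3})$. Siblings involve disjoint angles, so the closed set on which two siblings are both this small has measure $O(\eta^{4/3})$.

If $k_n$ is large and not good, $kL$ lies in this set for all $k\in[k_n,k_n+\eta]$. These intervals overlap boundedly, and $kL$ is equidistributed on the torus. The upper density of such $k_n$ is therefore $O(\eta^{1/3})$.
\end{proof}

\begin{lemma}\label{ap}
Let $\N$ be nondegenerate and $\tN$ admissible. For every segment of $\tN$ and every $\varepsilon>0$ there is a finite sum $T(k)=\sum_lt_l\ee^{\ii s_lk}$, with $s_l$ real, such that
\[
\limsup_{h\to0}M_h\big[|\tilde\alpha_n(0)-T(k_n)|^4\big]\le\varepsilon ,
\]
where hidden modes are omitted from the average.
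\end{lemma}
\begin{proof}
Call such sums trigonometric polynomials. Let $\tilde\alpha(k)$ be the amplitude of $\tilde u(\cdot,-k^2)$ at the initial point of the segment. Eq.~\ref{uexp} gives
\[
\partial_k\tilde\alpha(k)=\frac12\sum_ma_m\Big[\frac{\tilde\alpha_m}{(k_m-k)^2}+\frac{\overline{\tilde\alpha_m}}{(k_m+k)^2}\Big]+O(|k|^{-2}).
\]
Hidden modes do not contribute. On the modes retained by Lemma~\ref{sep} it follows that
\[
a_n\tilde\alpha_n=-2\eta^2\,\partial_k\tilde\alpha(k_n+\ii\eta)+O(\eta^2/\delta^2).
\]
For fixed $\eta$, Eq.~\ref{rays} and Cauchy's estimate show that $\partial_k\tilde\alpha(k+\ii\eta)$ is a uniform limit of trigonometric polynomials, up to $O(1/k)$. Taking $\eta$ small, we approximate $a_n\tilde\alpha_n$ arbitrarily well on the large retained modes by a trigonometric polynomial in $k_n$. The same holds for $a_n^2=\sum_{\rm soma}\sqrt{\tilde w}\,a_n\tilde\alpha_n$.

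On these modes $a_n\ge\delta$, so $\tilde\alpha_n$ is a continuous function of the pair $(a_n\tilde\alpha_n,a_n^2)$. Extend this function continuously with modulus at most $\sup_n|\tilde\alpha_n|$, and approximate it by a polynomial on the range of the two approximants. This yields a $T$ that is arbitrarily close to $\tilde\alpha_n$ on the large retained modes and satisfies $|T|\le\sup_n|\tilde\alpha_n|+1$ everywhere. The other modes have arbitrarily small upper density.
\end{proof}

\subsection*{Covariation of two morphologies}
From now on $\N$ is as in Theorem~\ref{main}. By Eq.~\ref{sde}, on each edge $g$ is the sum of a Lipschitz function and a martingale $\mu$ with bounded quadratic variation density
\[
\Sigma=w^{5/3}\sigma^2\,\Pi .
\]
In particular, $g$ is almost surely H\"older continuous with exponent $1/3$ on each edge.

\begin{lemma}\label{cov}
With probability one there is a sequence $h\to0$, depending only on $\N$, along which the following holds. Take any admissible $\tN$, any outward segment of $\N$, and any segment of $\tN$ of the same length $\ell$, with overlap $\kappa_h$. Let $Q_h$ be bounded $3\times3$ matrix functions, supported in a fixed compact subset of $(0,\ell)$, with $Q_h\to Q$ in $L^4$. Then
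\begin{equation}\label{covf}
\frac1{2h}\int(\Delta_h\tilde g)^\top Q_h\,\Delta_hg\,dy-\kappa_h\int\tr(Q\Sigma)\,dy\longrightarrow0 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the sequence.} Integrating $k_ng_n=\int\sqrt w\,g\,\phi_n'\,dy$ by parts gives
\begin{equation}\label{ibp}
k_ng_n=-\int f_n\,d\mu+\sum_\nu G_\nu\phi_n(\nu)+b_n .
\end{equation}
Here $\nu$ runs over the nodes, the $G_\nu$ are bounded random vectors, and $\sum_n|b_n|^2\le C$ by Bessel's inequality. By BDG, $\mathbb E|k_ng_n|^4\le C$ and $\mathbb E\|\Delta_hg\|_4^4\le Ch^2$ on each edge. Fatou's lemma gives, almost surely, a subsequence of the dyadic numbers $h=2^{-1},2^{-2},\dots$ along which
\begin{equation}\label{fatou}
M_h[|k_ng_n|^4]=O(1),\qquad \|\Delta_hg\|_4=O(\sqrt h)\quad\text{on all edges.}
\end{equation}

\emph{Step 2: removing $\tN$.} Let the segment of $\N$ be $[y_0,y_0+\ell]$ in the coordinate of its edge, and use this coordinate on both segments. For a bounded complex sequence $\zeta$ put
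\[
g^\zeta(y)=\sum_ng_n\re(\zeta_n\ee^{\ii k_ny}).
\]
Take $\zeta_n=\tilde\alpha_n(y_0)\ee^{-\ii k_ny_0}$. By Eqs.~\ref{ode} and \ref{wkb}, the difference $\tilde e_n-\re(\zeta_n\ee^{\ii k_ny})$ is $O(1/k_n)$ and has derivative $O(1)$. Eq.~\ref{lip} for $\tN$ then gives
\[
|\Delta_h(\tilde g-g^\zeta)|\le Ch+C\sum_n|g_n|\min(h,1/k_n)=o(\sqrt h),
\]
because $\sum|g_n|^2<\infty$ and $\sum\min(h,1/k_n)^2=O(h)$. So we may replace $\tilde g$ by $g^\zeta$ in Eq.~\ref{covf}. We may also replace $\kappa_h$ by $M_h[\re(\zeta_n\overline{\alpha_n(0)})]$, where $0$ is now the start of the edge.

For any bounded $\zeta$, Eqs.~\ref{bessel} and \ref{fatou} give
\[
\|\Delta_hg^\zeta\|_2^2\le Ch\,M_h[|\zeta_n|^2|k_ng_n|^2]\le Ch\,M_h[|\zeta_n|^4]^{1/2}.
\]
Both terms of Eq.~\ref{covf} are thus real-bilinear in $(\zeta,Q)$ and bounded by $CM_h[|\zeta_n|^4]^{1/4}\|Q\|_4$. By Lemma~\ref{ap} and density, it suffices to treat the following case on one event of full probability. The weights are $\zeta_n=\ee^{\ii sk_n}$ or $\ii\ee^{\ii sk_n}$, for all real $s$. The matrix $Q$ has a single nonzero entry $\chi$, in position $(i,j)$, taken from a countable family of smooth functions compactly supported in the edge. This statement no longer involves $\tN$.

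\emph{Step 3: stochastic integrals.} Three simplifications each change the expression by $o(1)$, uniformly in $s$. We replace $\Delta_hg$ by $\Delta_h\mu$, since they differ by $O(h)$. We drop the $b_n$ in Eq.~\ref{ibp}, since $M_h[|b_n|^2]\to0$. We drop the modes with $k_n>h^{-2}$: their $\sum|g_n|^2$ has expectation $O(h^2)$, and so is almost surely $o(h)$ for dyadic $h$. Put
\[
\psi_n(x)=\frac{\sin k_nh}{hk_n}\int_{x-h}^{x+h}\chi(y)\im(\zeta_n\ee^{\ii k_ny})\,dy .
\]
By stochastic Fubini, the first term of Eq.~\ref{covf} has become
\begin{equation}\label{prod}
\sum_{k_n\le h^{-2}}\Big(\int f_n\,d\mu^i-\sum_\nu G^i_\nu\phi_n(\nu)\Big)\int\psi_n\,d\mu^j .
\end{equation}
The kernel $H(x',x)=\sum f_n(x')\psi_n(x)$ is deterministic, and $\|H\|_2^2=\sum\|\psi_n\|_2^2=O(h)$. By Eq.~\ref{bessel}, also $\|\sum\phi_n(\nu)\psi_n\|_2^2=O(h)$. It\^o's product formula writes Eq.~\ref{prod} as
\[
\int H(x,x)\,\Sigma^{ij}(x)\,dx
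\]
plus two iterated stochastic integrals with kernel $H$, plus single stochastic integrals multiplied by the $G_\nu^i$.

Let $R(s)$ be one of these stochastic integrals. By BDG and Minkowski's inequality, applied twice for the iterated ones, its $L^6(\mathbb P)$ norm is $O(h^{1/2})$. Differentiating in $s$ costs a factor of at most $h^{-2}$, so $\partial_sR$ has norm $O(h^{-3/2})$. For any $s_0\geq1$,
\[
\mathbb E\sup_{|s|\le s_0}|R|^6\le C\,\mathbb E\int_{-s_0}^{s_0}\big(|R|^6+|R|^5|\partial_sR|\big)\,ds=O(h).
\]
This is summable over dyadic $h$. Almost surely, therefore, $R(s)\to0$ for all $s$.

\emph{Step 4: the diagonal.} Freezing $\chi$ at $x$, and integrating by parts when $k_nh>1$, gives
\[
\psi_n(x)=2\chi(x)\frac{\sin^2k_nh}{hk_n^2}\im(\zeta_n\ee^{\ii k_nx})+O\big(\min(h,1/k_n)^2\big).
\]
With Eq.~\ref{wkb} for $f_n$ we obtain, uniformly in $x$,
\[
H(x,x)=\chi(x)\,M_h\big[\re(\zeta_n\overline{\alpha_n(0)})-\re(\zeta_n\alpha_n(0)\ee^{2\ii k_nx})\big]+o(1).
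\]
The second term integrates against $\Sigma^{ij}$ to $o(1)$, by the Riemann--Lebesgue lemma applied pathwise. The first gives the second term of Eq.~\ref{covf}.
\end{proof}

The rest of the argument is deterministic. We work along the sequence of Lemma~\ref{cov}, and pass to a subsequence whenever a bounded average needs a limit. This happens only finitely often.

\begin{lemma}\label{rigid}
In the setting of Lemma~\ref{cov}, if $\kappa_h\to\kappa\ne0$, then $\tilde g=\kappa g$ almost everywhere on the segments.
\end{lemma}
\begin{proof}
Subscripts $\pm$ denote evaluation at $y\pm h$, and $\chi\ge0$ is a test function. Since $|\tilde g|^2=\tilde w^{5/3}$ is Lipschitz,
\[
(\Delta_h\tilde g)^\top(\tilde g_++\tilde g_-)=|\tilde g_+|^2-|\tilde g_-|^2=O(h).
\]
Take $Q_h=\chi(\tilde g_++\tilde g_-)\tilde g^\top$, which converges in $L^4$ to $2\chi\tilde g\tilde g^\top$. The first term of Eq.~\ref{covf} tends to zero, so $\int\chi\,\tilde g^\top\Sigma\tilde g\,dy=0$. The kernel of $\Sigma$ is spanned by $g$. Hence $\tilde g=\lambda g$ with a bounded measurable scalar $\lambda$.

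The projection $\Pi_+$ annihilates $g_+$ and $\tilde g_+$, so $\Pi_+\Delta_h\tilde g=\lambda_-\Pi_+\Delta_hg$. Apply Lemma~\ref{cov} to $\tN$ with $Q_h=\chi\Pi_+$, and to $\N$ itself with $Q_h=\chi\lambda_-\Pi_+$. The two first terms are equal. With Lemma~\ref{orth} we get $\kappa\int\chi\tr\Sigma=\int\chi\lambda\tr\Sigma$. Since $\tr\Sigma>0$, we have $\lambda=\kappa$.
\end{proof}

\subsection*{Proof of Theorem~\ref{main}}
Let $\tN$ be admissible. For real sequences write $\langle X,X'\rangle=\lim M_h[X_nX'_n]$, and write $X\simeq X'$ if $\langle X-X',X-X'\rangle=0$.

\paragraph{Branching, diameters and shape}
Call points $x\in\N$ and $\tilde x\in\tN$ \emph{matched} if both are somata, or if they are the endpoints of outward segments of equal length whose overlap tends to $1$. Index the outward directions at $x$ by $j\ge1$ and those at $\tilde x$ by $i\ge1$. An interior point of an edge has one such direction and a tip has none. Let $w_j$, $e_n^j$, $f_n^j$ be the initial values in direction $j$, and put
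\[
W=\sum_jw_j,\qquad X_n=\phi_n(x),\qquad \Phi_n=\sum_j\sqrt{w_j}\,e_n^j .
\]
Thus $f^j=\sqrt{w_j}\,X$. Use tildes for the same quantities at $\tilde x$. We claim that at matched points
\begin{equation}\label{match}
\tilde X\simeq X,\qquad\tilde\Phi\simeq\Phi,\qquad \tilde W\langle X,X\rangle=W\langle X,X\rangle .
\end{equation}

At the somata this holds because $X=\tilde X=0$ and $\Phi_n=\tilde\Phi_n=a_n$. Otherwise, Lemma~\ref{rigid} shows that the incoming segments end with the same weight $w_0$. Overlap $1$ and Lemma~\ref{orth} give $M_h[|\tilde\alpha_n-\alpha_n|^2]\to0$ at their ends. Continuity and current balance then give the first two relations.

For the third, treat the reversed incoming segment as direction $j=0$. Then $\sum_{j\ge0}\sqrt{w_j}\,e^j=0$, and Lemma~\ref{orth} reads
\begin{equation}\label{gram}
\langle e^j,e^l\rangle+\langle f^j,f^l\rangle=\delta_{jl}.
\end{equation}
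Set $l=0$, multiply by $\sqrt{w_j}$ and sum over $j\ge0$. This gives $\langle X,X\rangle=1/(w_0+W)$. The same holds in $\tN$, so $\tilde W=W$. This proves Eq.~\ref{match}, and shows that $x$ is a tip exactly when $\tilde x$ is.

Let $\kappa_{ij}=\langle\tilde e^i,e^j\rangle+\langle\tilde f^i,f^j\rangle$ be the limiting overlap of the outward directions $i$ and $j$. By Eqs.~\ref{match} and \ref{gram},
\begin{equation}\label{col}
\sum_i\sqrt{\tilde w_i}\,\kappa_{ij}=\langle\Phi,e^j\rangle+W\sqrt{w_j}\,\langle X,X\rangle=\sqrt{w_j}.
\end{equation}
Exchanging the roles of the two neurons gives
\begin{equation}\label{row}
\sum_j\sqrt{w_j}\,\kappa_{ij}=\sqrt{\tilde w_i}.
\end{equation}

For each $i$, at most one $\kappa_{ij}$ is nonzero. Otherwise Lemma~\ref{rigid} would make $g$ on one segment leaving $x$ a nonzero constant multiple of $g$ on another. The first term of Eq.~\ref{covf} for this pair, with $Q=\chi\,\mathrm{Id}$ and $\chi\geq0$, would have a nonzero limit. But their overlap tends to zero by Lemma~\ref{orth}.

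By Eq.~\ref{row}, each $i$ therefore has exactly one partner $j$, and $\kappa_{ij}=(\tilde w_i/w_j)^{1/2}$. Lemma~\ref{rigid} gives $\tilde g=\kappa_{ij}g$. Taking lengths and letting $y\to0$, we find
\[
(\tilde w_i/w_j)^{5/6}=(\tilde w_i/w_j)^{1/2}.
\]
Hence $\tilde w_i=w_j$ and $\kappa_{ij}=1$. Eq.~\ref{col} now shows that each $j$ is the partner of exactly one $i$.

Follow a pair of partners until a node is reached in either neuron. Along the way $\tilde g=g$, so $\tilde w=w$ and $\tilde\theta=\theta$. The endpoints are again matched. Each such step reaches a new node, so starting from the somata we exhaust both trees in finitely many steps. After inserting nodes with one child, the neurons have the same tree, the same diameters and the same centre line.

\paragraph{Leak conductance and soma}
On the common tree put $r=\tilde q-q$ and $v=\tilde u(\cdot,-k^2)-u(\cdot,-k^2)$. Fix $\im k=\eta$ large and let $\re k\to\infty$. Equality of $J$ and $\tilde J$ means that
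\begin{equation}\label{Jdiff}
\int w\gamma'v'\,dy=0 .
\end{equation}
The amplitudes $\alpha_v,\beta_v$ of $v$ obey Eq.~\ref{ode} with the additional source $r(\tilde\alpha-\tilde\beta)/(2\ii k)$, and the homogeneous node conditions. Variation of constants and one integration by parts give, on each directed edge,
\[
\alpha_v(y)=\ee^{\ii ky}\Big[\alpha_v(0)+\frac{\tilde\alpha(0)}{2\ii k}\int_0^yr\Big]+O\Big(\frac{|\alpha_v(0)|+|\beta_v(0)|}{|k|}+\frac1{|k|^2}\Big).
\]
Solving the node conditions as in Eq.~\ref{system}, we get $\alpha_v=\alpha_v^0+O(|k|^{-2})$ with
\[
\alpha_v^0=\frac1k\sum_\rho c_\rho\,r(\rho)\,\ee^{\ii k|\rho|},
\]
where $r(\rho)$ is the integral of $r$ along the ray. Reversing the direction gives the leading term $\beta_v^0$ of $\beta_v$.

On each edge, $\alpha_v^0$ and $\beta_v^0$ are $k^{-1}\ee^{\pm\ii ky}$ times functions bounded in $C^2$. Consider the remainder
\[
R=v'-\tfrac12kw^{-1/2}(\alpha_v^0+\beta_v^0).
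\]
It is $O(|k|^{-1})$. Two integrations by parts, together with $\sqrt w\,v=(\alpha_v-\beta_v)/2\ii$, show that it has a primitive of size $O(|k|^{-2})$. Freeze the H\"older function $w\gamma'$ on intervals of length $1/|k|$ and sum by parts. This gives $\int w\gamma'R\,dy=O(|k|^{-4/3})$. Eq.~\ref{Jdiff} becomes
\[
\int_0^\infty\ee^{\ii k\tau}\Psi(\tau)\,d\tau=O(|k|^{-4/3}),\qquad \Psi(\tau)=\sum_{|\rho|=\tau}c_\rho\,r(\rho)\,g(\rho),
\]
where $g(\rho)$ is $g$ at the end of the ray, taken in its direction. The number of rays grows at most exponentially in $\tau$, so $\ee^{-\eta\tau}\Psi\in L^1\cap L^2$ for large $\eta$. Since $\Psi$ is real, the bound also holds as $\re k\to-\infty$. By Plancherel's theorem, $\|\Delta_h\Psi\|_2=o(\sqrt h)$ on bounded intervals.

Take a point $x$ at electrotonic distance $\tau_0$ from the soma, such that no ray of length $\tau_0$ ends at a node. This excludes finitely many points. The direct ray $\rho_0$ is the only ray of length $\tau_0$ that ends at $x$. For $\tau$ near $\tau_0$, $\Psi$ is thus a finite sum of Lipschitz multiples of $g$ along segments, and the segment traced by $\rho_0$ is disjoint from the others.

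Pair $\Delta_h\Psi$ with $\chi\,\Delta_hg/2h$ on this segment. The result tends to zero by the bound above and Eq.~\ref{fatou}. By Lemmas~\ref{orth} and \ref{cov}, applied to $\N$ itself, its limit is $c_{\rho_0}\int\chi\,r(\rho_0)\tr\Sigma\,d\tau$. Since $c_{\rho_0}\ne0$ and $\chi$ is arbitrary, the integral of $r$ from the soma to $x$ vanishes. This holds for all but finitely many $x$, so $\tilde q=q$.

It follows that $\tilde Y=Y$, and Eq.~\ref{YJ} gives $\tilde C_s=C_s$ and $\tilde G_s=G_s$. \qed

\subsection*{Proofs of the consequences}
\paragraph{Proof of Theorem~\ref{stable}}
Suppose the statement fails for some $\varepsilon$. Take counterexamples with $n_0\to\infty$ and $\eta\to0$. Along a subsequence the tree is fixed, and the somatic parameters, lengths and profiles converge. The tangents converge weakly on the rescaled edges, so the centre lines converge uniformly. The limit $\tN$ is a neuron, except that at first only $|\tilde\theta|\le1$ is known. We define its volume through $\int\tilde w^{5/3}dy$.

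The solution $u$ depends continuously on the lengths and profiles, in $C^1$ on each edge. By Eq.~\ref{YJ}, $Z$ and $A$ converge at each $\ii\omega_n$, so by analyticity $\tN$ has the point model of $\N$. The volume and $\mathcal D$ also converge, because Eq.~\ref{redvol} involves $\gamma$ but not $\gamma'$. The first equality in Eq.~\ref{sum} does not require unit tangents. Hence
\[
\V(\N)\ge\V(\tN)=\sum_n|\tilde g_n|^2+\int\tilde w^{5/3}(1-|\tilde\theta|^2)\,dy\ge\sum_n|g_n|^2=\V(\N).
\]
Thus $|\tilde\theta|=1$ almost everywhere, and $\tN$ is a neuron satisfying (b). By Theorem~\ref{main} it is identical to $\N$. This contradicts $\mathrm{dist}\ge\varepsilon$ along the sequence. \qed

\paragraph{Proof of Corollary~\ref{spikes}}
Before the first spike the somatic voltage is $I_sH_s(t)+E\cdot H_E(t)$, where the continuous step responses $H_s$ and $H_E$ determine $Z$ and $A$. The derivative of $H_s$ is a positive combination of decaying exponentials, so $H_s$ increases strictly from zero. For $E=0$ the spike time $t_0$ satisfies $H_s(t_0)=V_T/I_s$, and varying $I_s$ determines $H_s$.

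Now let $E\to0$ along a unit vector $E_1$. The spike time $t_E$ tends to $t_0$, and
\[
\frac{V_T-I_sH_s(t_E)}{|E|}=E_1\cdot H_E(t_E)\longrightarrow E_1\cdot H_E(t_0).
\]
Varying $I_s$ and $E_1$ determines $H_E$. \qed

\end{document}
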